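# The Best Sparsity Rate of Half-Wave Propagators in Gaussian Media: Curvelets, Wave Atoms and a Transition at Smoothness 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the unitary group generated by $\frac12(c|D|+|D|c)$ on the torus $\mathbb T^d$, $d\ge2$, where the positive speed $c$ is a Gaussian Fourier series of Hölder smoothness $s$. We ask how well its matrix can be approximated, uniformly for $|t|\le1$, with $B$ entries per row and column. The competitors are all nonrandom frames whose elements have norms bounded below. For $s>3/2$, the best exponent $\sigma$ in an error bound $B^{-\sigma}$ is almost surely $s/d$, and wave atoms attain it. Curvelets have exponent $\min\{s/d,(2s-1)/(d+1)\}$, so they are optimal except in the plane for $s<2$. For $1<s<3/2$, each competing frame almost surely has exponent zero.

## 1. Introduction

This paper asks how sparse the matrix of a Fourier Integral Operator (FIO) can be made when the underlying medium has only finitely many derivatives. For smooth FIOs, Candès and Demanet [4,5] showed that keeping $B$ curvelet entries per row and column leaves an error $O(B^{-m})$ for every $m$. Several frames share this property. With finite smoothness the rate is finite, and one can ask which frame is best.

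Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$. Let $\Phi=(\varphi_\mu)$ be a frame of $L^2(\mathbb T^d)$, given with a dual frame $(\tilde\varphi_\mu)$, so that $f=\sum\langle f,\tilde\varphi_\mu\rangle\varphi_\mu$. Tight frames are normalized so that $\tilde\varphi_\mu=\varphi_\mu$. An operator $T$ has the matrix
$$T_\Phi(\mu,\mu')=\langle T\varphi_{\mu'},\tilde\varphi_\mu\rangle .$$
Call a matrix *$B$-sparse* if each row and column has at most $B$ nonzero entries. Let $E_B(T)$ be the distance from $T_\Phi$ to the $B$-sparse matrices, in the operator norm of $\ell_2$.

Our operators are the half-wave propagators
$$U(t)=e^{-itH_c},\qquad H_c=\tfrac12\big(c|D|+|D|c\big),\qquad |D|=\sqrt{-\Delta}.$$
For smooth $c>0$ these are FIOs of order zero, carried by the rays of $\partial_t^2-c^2\Delta$. The *compression exponent* of the frame is
$$\sigma(\Phi,c)=\sup\Big\{\sigma\ge0:\ \sup_{|t|\le1}E_B(U(t))=O(B^{-\sigma})\Big\}.$$

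As a typical medium of smoothness $s>1$ we take
$$c(x)=\bar c+\sum_n|n|^{-s-d/2}\,(g_n\cos n\cdot x+g_n'\sin n\cdot x). \tag{1}$$
Here $\bar c>0$, the sum has one term for each pair $\pm n\in\mathbb Z^d\setminus\{0\}$, and the $g_n,g_n'$ are independent standard Gaussians. Almost surely $c\in C^{s'}$ for every $s'<s$. We work on the event $\{\min c>0\}$, which has positive probability.

## 2. Curvelets and wave atoms

We compare two kinds of tight frames. Apart from finitely many trigonometric polynomials, each element has a dyadic frequency $\lambda$ and a centre $z_\mu=(x_\mu,\xi_\mu)$ with $|\xi_\mu|\approx\lambda$. We write $\omega=\xi/|\xi|$.

- *Curvelets* [4,6], in their complex one-wedge form, satisfy
$$\hat\varphi_\mu(n)=\lambda^{-(d+1)/4}e^{-in\cdot x_\mu}\,q_\mu\big(n\cdot\omega_\mu/\lambda,\ n^\perp/\lambda^{1/2}\big).$$
Here $n^\perp$ is the component orthogonal to $\omega_\mu$, and the $q_\mu$ are bounded in $C_c^\infty((0,\infty)\times\mathbb R^{d-1})$.
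- *Wave atoms* [9,10] satisfy
$$\hat\varphi_\mu(n)=\lambda^{-d/4}e^{-in\cdot x_\mu}\,q_\mu\big((n-\xi_\mu)/\lambda^{1/2}\big),$$
with the $q_\mu$ bounded in $C_c^\infty(\mathbb R^d)$.

For $r\ge r'\ge1$, define a box $Q(z_0;r,r')$ in the region $|\xi|\approx\lambda$ by $|x-x_0|\le r'\lambda^{-1/2}$ and
$$\begin{aligned}&|\omega-\omega_0|\le r\lambda^{-1/2},\quad|\omega_0\cdot(x-x_0)|\le rr'/\lambda&&\text{(curvelets)},\\ &|\xi-\xi_0|\le r\lambda^{1/2}&&\text{(wave atoms)}.\end{aligned}$$
In both cases the box has volume $O((rr')^d)$. If $z\in Q(z_0;r,r')$, then
$$z_0\in Q(z;Cr,Cr'),\qquad Q(z;r,r')\subset Q(z_0;Cr,Cr'). \tag{2}$$
Put $\rho(z,z_0)=\inf\{r\ge1:z\in Q(z_0;r,r)\}$. For curvelets at comparable scales, $\rho^2$ is the distance used in [4], up to constants.

We require that each box $Q(z;1,1)$ contain $O(1)$ centres, as in the usual constructions by windowed Fourier series. The number of centres in a set is then at most a constant times the volume of the union of the unit boxes around its points.

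## 3. Main results

**Theorem 3.1.** *Let $d\ge2$ and $s>3/2$, and let $c$ be given by (1). Fix a tight frame $\Phi$ as in Section 2. Almost surely on $\{\min c>0\}$,*
$$\sigma(\Phi,c)=\frac sd\ \text{ for wave atoms},\qquad \sigma(\Phi,c)=\min\Big\{\frac sd,\frac{2s-1}{d+1}\Big\}\ \text{ for curvelets}.$$

**Theorem 3.2.** *Let $d\ge2$ and $s>1$. Fix any nonrandom frame $\Phi$ and dual frame, with $\inf_\mu\|\varphi_\mu\|>0$. Almost surely on $\{\min c>0\}$,*

(i) $\sigma(\Phi,c)\le s/d$;

(ii) $\sigma(\Phi,c)=0$ *if* $s<3/2$.

Thus the best exponent jumps from $0$ to $3/(2d)$ as $s$ crosses $3/2$. Above this threshold, curvelets are optimal if and only if $d\ge3$ or $s\ge2$. In the plane, for $3/2<s<2$, their exponent is $(2s-1)/3$ while that of wave atoms is $s/2$. The frame must be fixed before the medium is drawn, since the eigenfunctions of $H_c$ diagonalize $U(t)$.

A $B$-sparse matrix $A$ has norm at most $B^{|1/p-1/2|}\|A\|$ on $\ell_p$. So the matrix of $U(t)$ is bounded on $\ell_p$ whenever $|1/p-1/2|<\sigma(\Phi,c)$.

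Products do not lower the exponent. Indeed, a matrix with error $O(B^{-\sigma})$ is a sum of $O(2^j)$-sparse matrices of norm $O(2^{-j\sigma})$. A product of two such sums is a sum of $O(j2^j)$-sparse matrices of norm $O(j2^{-j\sigma})$. The interval $|t|\le1$ may therefore be replaced by any bounded neighbourhood of $0$.

For tight frames, $\sigma(\Phi,c)$ is also the exponent of the single operator $U(t)$, for almost every $t$. To see this, consider the set of $t$ with $E_B(U(t))\le CB^{-\sigma}$ for all $B$. It is symmetric, and it is closed because entrywise limits of $B$-sparse matrices are $B$-sparse. If it has positive measure, its difference set contains a neighbourhood of $0$, and so $\sigma\le\sigma(\Phi,c)$.

## 4. Importance of the exponent 3/2

This section is heuristic and is not used in the proofs.

The part of $c$ at frequency $\nu$ has size $\nu^{-s}$. In unit time, a wave of frequency $\lambda$ crosses $\nu$ nearly independent cells of this part. It therefore sheds a scattered wave of norm $\lambda\nu^{-s-1/2}$. Features with $\nu\ll\lambda^{1/2}$ bend a wave packet, and finer ones diffract it. At $\nu=\lambda^{1/2}$ the scattered norm is $\lambda^{3/4-s/2}$, which is small exactly when $s>3/2$.

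For $\nu=r\lambda^{1/2}$, the scattered wave occupies $r^{d+1}$ curvelets. It occupies only $r^d$ wave atoms, because an atom has a well-defined energy $c(x)|\xi|$, which scattering conserves. Finally, the medium leaves an imprint of size $\nu^{-s}$, with $\nu^d$ degrees of freedom, on every low-frequency wave. This gives the ceiling $s/d$.

## 5. Scattering estimates

Let $c_k$ be the part of (1) with $|n|\le2^k$, including $\bar c$. Let $H_k$ and $U_k$ be the corresponding operators, and put $c_\infty=c$. Let $\mathcal C_M$ be the class of real functions with $c\ge1/M$ and $\|c\|_{C^1}\le M$. Let $\Omega_M$ be the event that
$$c_k\in\mathcal C_M\quad\text{and}\quad\|c_{k+1}-c_k\|_\infty\le k2^{-ks}\qquad\text{for all }k\ge M.$$
By Gaussian tail bounds and Bernstein's inequality, the $\Omega_M$ exhaust $\{\min c>0\}$ up to a null set. We fix $M$ and work on $\Omega_M$. Expectations conditional on $c_k$ are taken for the unrestricted Gaussian law of the higher modes.

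The frequency $\lambda$ is large and $\delta>0$ is small. Implicit constants may depend on $M,d,s,\delta$ and the frame. We write $A\lessapprox A'$ for $A\lesssim\lambda^{C\delta}A'$, where this $C$ depends only on $d$ and $s$. *Negligible* means $O(\lambda^{-N})$ for every $N$. We put $e_n=e^{in\cdot x}$, and $P_J$ is the Fourier projection onto $|n|\in J$.

Calderón's theorem [3] states that $\|[|D|,b]\|\lesssim\|b\|_{C^1}$. Hence $H_k$ is self-adjoint with domain $H^1$, and $U_k(t)$ is uniformly bounded on $H^1$. Also, for $M\le k\le K\le\infty$,
$$\|(H_K-H_k)f\|\lesssim k2^{-ks}\big(\|\nabla f\|+2^k\|f\|\big). \tag{3}$$

**Lemma 5.1.** *There is $C_0$ such that, for $|t|\le1$ and $M\le K\le\infty$:*

(a) $\|P_{[\lambda,2\lambda]}U_K(t)P_{[0,\lambda/C_0]}\|\lessapprox\lambda^{-s}$. *This norm is negligible if $2^K\le\lambda^{1-\eta}$ for a fixed $\eta>0$.*

(b) $\|(U(t)-U_K(t))P_{[0,\lambda]}\|\lessapprox\lambda^{-s}$ *if* $2^K\ge2C_0^2\lambda$.

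*Proof.* (a) Put $k=\min(K,\lfloor(1-\delta)\log_2\lambda\rfloor)$, $\kappa=1/(10M)$, $C_0=4M/\kappa$ and $N=\lfloor\lambda^{\delta/2}\rfloor$. Let $G_k=g(H_k/\kappa\lambda)$, where $g\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$.

Since $H_k$ moves frequencies by at most $\lambda^{1-\delta}$, we have $\|H_k^NP_{[0,\lambda/C_0]}\|\le(\kappa\lambda/2)^N$. So $(1-G_k)P_{[0,\lambda/C_0]}$ is negligible.

Let $a$ be a Fejér mean of $1/c_k$ with spectrum in $|n|\le\lambda^{1-\delta}$ and $\|ac_k-1\|_\infty=o(1)$. If $f$ has spectrum in $|n|\ge R\ge\lambda/2$, put $f_1=a|D|^{-1}f$. Then $f=H_kf_1+f_2$, with $\|f_1\|\le2M\|f\|/\lambda$ and $\|f_2\|=o(1)\|f\|$. For the spectral projection $E$ of $H_k$ on $[-2\kappa\lambda,2\kappa\lambda]$ this gives
$$\|EP_{[R,\infty)}\|\le\tfrac12\|EP_{[R-2\lambda^{1-\delta},\infty)}\|.$$
Iterating $N$ times shows that $G_kP_{[\lambda,2\lambda]}$ is negligible.

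Fourier inversion of $g$, Duhamel's formula and (3) give $\|(G_K-G_k)P_{[0,2\lambda]}\|\lessapprox\lambda^{-s}$. The first claim follows by writing $U_K=G_KU_K+U_K(1-G_K)$. For the second, take $\delta\le\eta$, so that $k=K$.

(b) Output frequencies above $C_0\lambda$ are covered by (a). For the others we must bound $\langle(H_c-H_K)U_K(r)f,U(r-t)g\rangle$, where $f,g$ are unit vectors with spectra below $\lambda$ and $C_0\lambda$. Split both evolved vectors at frequency $C_0^2\lambda$. The term with two low parts vanishes. In each other term one factor has norm $\lessapprox\lambda^{-s}$ by (a). Applying (3) to the other factor gives a total $\lessapprox\lambda^{1-2s}$. ∎

We next show that waves leave small balls quickly. Given $\xi_0$ with direction $\omega$, and a small $\theta$, put $R=\theta|\xi_0|$. Let $\tilde q$ be a standard cutoff at scale $R$, equal to $1$ on $B(\xi_0,4R)$. Define
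$$p(\xi)=\omega\cdot\xi+(|\xi|-\omega\cdot\xi)\tilde q(\xi),\qquad H^\flat=\tfrac12\big(c_kp(D)+p(D)c_k\big),\qquad S(t)=e^{-itH^\flat}.$$
Let $W=W_{y,\ell}=(1+|x-y|/\ell)^{-N}$, with $N=6M+d$.

**Lemma 5.2.** *There is $\theta_0>0$ such that, if $c_k\in\mathcal C_M$, $\theta\le\theta_0$, $1/R\le\ell\le1$ and $|t|\le1/M$, then*
$$\|WS(t)W\|\lesssim(1+|t|/\ell)^{-2}.$$

*Proof.* Take $t>0$. Let $\Psi_r$ be the flow of the vector field $c_k(x)\omega$, and set
$$A=N\log(1+t/\ell),\qquad w(r,x)=A\min\big(1,|\Psi_{-r}x-y|/t\big),\qquad0\le r\le t.$$
Then $(\partial_r+c_k\omega\cdot\nabla)w=0$. By concavity of the logarithm,
$$|w(r,x)-w(r,x')|\le\min\big\{CA|x-x'|/t,\ N\log(1+C|x-x'|/\ell)\big\}.$$
The kernel of $p(D)-\omega\cdot D$ is $O(\theta R^{d+1}(1+R|x|)^{-N'})$ for every $N'$. By Schur's test, conjugation by $e^w$ changes this operator by $O(\theta A/t)$. The energy inequality now gives
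$$\|e^{w(t)}S(t)e^{-w(0)}\|\le e^{C\theta A}.$$
We have $e^{w(0)}W\le1$. Since $\Psi_{-t}$ moves each point by at least $t/M$, we have $w(t,x)\ge A/2M$ for $|x-y|\le t/2M$. Hence $We^{-w(t)}\lesssim(1+t/\ell)^{-3}$ everywhere. Choose $\theta_0$ with $C\theta_0N\le1$. ∎

**Lemma 5.3.** *Let $c_k\in\mathcal C_M$. Let $A$ be convolution with a kernel of $L^1$ norm at most $1$ and spectrum in $|n|\le\lambda^2$. For all $y$, $\ell\le1$, $\nu\ge1$ and intervals $I\subset[-1,1]$,*
$$\int_{-1}^1\int_{B(y,\ell)}|AU_k(t)f|^2\lesssim\ell\log^2\lambda\ \|f\|^2, \tag{4}$$
$$\sum_{|n|\le2\nu}\Big\|\int_IU_k(-t)Ae_nF(t)\,dt\Big\|^2\lesssim\nu^{d-1}\log^2\lambda\int_I\|F(t)\|^2dt. \tag{5}$$

*Proof.* Let $\pi=q(D)$ be a smooth cutoff to $B(\xi_0,R)$. One integration by parts in the kernel of $[\pi,c_k]\nabla$ shows that its norm is $O(1/\theta)$. With Calderón's theorem this gives
$$\|[\pi,H_k]\|+\|(H_k-H^\flat)\pi\|\lesssim1/\theta. \tag{6}$$
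Take $\theta=\theta_0$. Lemma 5.2 and a $TT^*$ argument give $\int_{-1}^1\|WS(t)f\|^2dt\lesssim\ell\|f\|^2$ for $\ell\ge1/R$. By (6) and Duhamel's formula, the same bound holds for $\pi U_k(t)f$.

For $\ell<1/R$, use $|h(x)|^2\lesssim R^d\|W_{x,1/R}h\|^2$, which holds when $h$ has spectrum in a ball of radius $R$. The integral in (4) for $\pi U_k(t)f$ is then $\lesssim\ell^dR^{d-1}\|f\|^2\le\ell\|f\|^2$. Bounded frequencies are handled by Bernstein's inequality. Summing over $O(\log\lambda)$ frequency balls and averaging over translates proves (4).

Let $\vartheta$ be the kernel of a smooth cutoff equal to $1$ on $|n|\le2\nu$, so that $|\vartheta(\cdot-y)|\lesssim\nu^dW_{y,1/\nu}^2$. By Parseval's identity in $y$ and the dual of (4), the left side of (5) is at most a constant times
$$\int\Big\|\int_IU_k(-t)A\,\vartheta(\cdot-y)F\,dt\Big\|^2dy\lesssim\nu^{2d-1}\log^2\lambda\int\!\!\int_I\|W_{y,1/\nu}F\|^2dt\,dy .$$
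Integration in $y$ supplies the factor $\nu^{-d}$. ∎

The following averaging lemma serves both for waves and for rays.

**Lemma 5.4.** *Let $\mathcal D(r)$ denote the open $r$-neighbourhood of a fixed subset of a complex Banach space. Let $Y_t$, $0\le t\le1$, be a continuous family of holomorphic vector fields on $\mathcal D(3\varrho/4)$. Suppose that, for an integer $N\ge1$ and all intervals $I$,*
$$|Y_t(z)|\le2^{N/2}\varepsilon\varrho,\qquad\Big|\int_IY_t(z)\,dt\Big|\le\varepsilon\varrho|I|^{1/2}.$$
*If $\varepsilon N^2$ is smaller than an absolute constant, then the flow exists on $\mathcal D(5\varrho/8)$ and moves points by at most $2\varepsilon\varrho$.*

*Proof.* Write the flow over $I$ as $\mathrm{id}+\Delta_I$. We prove by downward induction on $j=N,\dots,0$ that, for $|I|\le2^{-j}$,
$$\Big|\Delta_I-\int_IY_t\,dt\Big|\le C(N+1-j)N\varepsilon^2\varrho|I|\quad\text{on }\mathcal D\big((\tfrac58+\tfrac j{16N})\varrho\big).$$
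This bound implies $|\Delta_I|\le2\varepsilon\varrho|I|^{1/2}$.

For $j=N$, Cauchy's estimate bounds the left side by $C2^N\varepsilon^2\varrho|I|^2$. For the inductive step, split $I$ into halves. Then
$$\Delta_I=\Delta_{I_1}+\Delta_{I_2}+\big(\Delta_{I_2}\circ(\mathrm{id}+\Delta_{I_1})-\Delta_{I_2}\big).$$
Cauchy's estimate, with margin $\varrho/16N$, shows that the last term is $O(N\varepsilon^2\varrho|I|)$. ∎

Let $\Pi$ be a standard real Fourier cutoff equal to $1$ on $|n|\le\lambda^{1+\delta}$. Let $M\le k\le K$, with $2^K\lesssim\lambda$. Split
$$c_K-c_k=b_1+\dots+b_l$$
by a nonrandom partition of the modes. Here $l$ is bounded, and the modes of $b_j$ satisfy $|n|\ge\nu_j$. Put $V_j=\Pi H_{b_j}\Pi$, and define the *Born terms* $D_\alpha(t)$ by
$$\exp\Big(-it\big(H_k+\sum z_jV_j\big)\Big)=\sum_\alpha z^\alpha D_\alpha(t). \tag{7}$$

**Proposition 5.5.** *On frequencies $O(\lambda)$, and for $|t|\le1$, $\sum_\alpha D_\alpha(t)$ differs negligibly from $U_K(t)$. Given $0<\tau\le1$, put*
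$$\varepsilon_j=\lambda^{1+2\delta}\nu_j^{-s-1/2}\tau^{1/2}.$$
*Outside an event of probability $O(1/\lambda)$, the operator (7) has norm at most $2$ for $|t|\le\tau$ and all complex $|z_j|\le1/\varepsilon_j$. In particular $\|D_\alpha(t)\|\le2\varepsilon^\alpha$.*

*Proof.* Let $f$ have frequencies $O(\lambda)$. By Lemma 5.1(a), the part of $U_K(t)f$ above $\lambda^{1+\delta}/2$ is negligible in $H^1$. So $(H_K-H_k-\sum V_j)U_K(t)f$ is negligible, and Duhamel's formula gives the first claim.

Now condition on $c_k$. The operator $Z_I=\int_IU_k(-t)V_jU_k(t)\,dt$ is a Gaussian series $\sum g_aZ_a$ with self-adjoint coefficients. The kernel of $|D|\Pi$ has $L^1$ norm $O(\lambda^{1+\delta})$. Applying (5) to each dyadic shell of modes gives
$$\Big\|\sum Z_a^2\Big\|\lesssim v^2,\qquad v=\lambda^{1+\delta}\nu_j^{-s-1/2}|I|^{1/2}\log\lambda .$$
Since $\Pi$ has polynomial rank, $\operatorname{tr}\sum Z_a^2\le\lambda^Cv^2$.

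The noncommutative Khintchine inequality [14, §9.8] states that, in the Schatten norm of order $q\ge2$,
$$\Big(\mathbb E\Big\|\sum g_aZ_a\Big\|_{S_q}^q\Big)^{1/q}\le C\sqrt q\,\Big\|\Big(\sum Z_a^2\Big)^{1/2}\Big\|_{S_q}.$$
With $q=\log^2\lambda$ it gives $\|Z_I\|\lesssim v\log\lambda$, outside an event of probability $e^{-\log^2\lambda}$.

Apply this to all intervals with endpoints on a grid of mesh $\lambda^{-2d-2}$. Outside an event of negligible probability, $\|b_j\|_\infty\le\lambda^{d+1}\nu_j^{-s-1/2}$, and this extends the bound to all intervals.

For $|z_j|\le1/\varepsilon_j$, consider the linear vector field $-i\sum z_jU_k(-t)V_jU_k(t)$ on the unit ball of $L^2$. After rescaling time by $\tau$, it satisfies Lemma 5.4 with $\varepsilon=\lambda^{-\delta/2}$ and $N=O(\log\lambda)$. This bounds (7). Cauchy's inequalities then bound the $D_\alpha$. ∎

## 6. Rays and wave packets

For dyadic $\tau\le1$ put $a(x)=c_k(\tau x)$ and $m=\max(1,\tau2^k)$. Let $\mathcal D(\varrho)$ be the $\varrho$-neighbourhood of $\mathbb R^d\times S^{d-1}$ in $\mathbb C^{2d}$, on which $|\xi|$ means $(\xi\cdot\xi)^{1/2}$. Fix a small $\kappa_0$ depending on $M$ and $d$.

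Call $(k,\tau)$ *tame* if, for $|t|\le1$, the Hamiltonian flow $\chi_k^t$ of $a(x)|\xi|$ is holomorphic on $\mathcal D(\kappa_0/m)$ and lies within $\kappa_0$, in the $C^1$ norm there, of the map
$$(x,\xi)\mapsto\big(x+ta(x)\xi/|\xi|,\ \xi\big). \tag{8}$$

**Proposition 6.1.** *Let $\beta\ge0$ and $\beta>1-2s/3$. Almost surely on $\Omega_M$, there is a dyadic $\tau_0>0$ such that $(k,\tau)$ is tame whenever $k\ge M$ and $\tau\le\min(\tau_0,2^{-\beta k})$.*

*Proof.* Write $\tau=2^{-k_0}$. Bernstein's inequality gives $\nabla a=O(\tau)$ on $|\operatorname{Im}x|\le C/m$. If $k\le k_0$, the same holds for $\nabla^2a$, and the flow is within $O(\tau)$ of (8).

Now let $k\ge k_0$, suppose that $(k,\tau)$ is tame, and condition on $c_k$. Put $\varrho=\kappa_0/m$ and $b=(c_{k+1}-c_k)(\tau\,\cdot)$. Then $\chi_{k+1}^t=\chi_k^t\circ\zeta^t$, where $\zeta$ is the flow of the pullback $Y_t$, by $\chi_k^t$, of the Hamiltonian field of $b(x)|\xi|$.

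Each component of $Y_t(z)$ is a sum of terms $h(t)\,\partial^\gamma b(x(t))$ with $|\gamma|\le1$. Here $h$ is bounded, and $h$ and the ray $x(t)$ are determined by $c_k$. Tameness gives
$$|\operatorname{Im}x(t)|\lesssim1/m,\qquad|\operatorname{Re}(x(t)-x(t'))|\approx|t-t'|.$$
For a smooth cutoff $w\ge0$ and small $\tau$, Poisson summation therefore yields
$$\Big|\sum_nw(2^{-k}n)\,e^{i\tau n\cdot(x(t)-\overline{x(t')})}\Big|\lesssim2^{kd}(1+m|t-t'|)^{-2}.$$
It follows that $\int_IY_t(z)\,dt$ has variance $O(2^{-2ks}m|I|)$.

Take a union bound over nets of mesh $2^{-Ck}$ for the endpoints of $I$ and for $z$ modulo periods, and over $k_0\le k$. Outside an event of probability $2^{Ck}e^{-k^2/C}$ we get
$$\Big|\int_IY_t\,dt\Big|\lesssim\varepsilon\varrho|I|^{1/2}\ \text{ on }\mathcal D(3\varrho/4),\qquad\varepsilon=k2^{-ks}m^{3/2}=k\tau^{3/2}2^{k(3/2-s)}.$$
To pass from the nets to all points and intervals we use $|Y_t|\lesssim m^{1/2}\varepsilon\varrho$, which holds on $\Omega_M$, and Cauchy's estimate. By Borel–Cantelli only finitely many of the exceptional events occur.

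If $\tau\le2^{-\beta k}$, then $\varepsilon\le k2^{-\eta k}$ for a fixed $\eta>0$. Lemma 5.4 with $N=O(k)$, followed by Cauchy's estimate, gives
$$\|\chi_{k+1}^t-\chi_k^t\|_{C^1(\mathcal D(\varrho/2))}\lesssim k2^{-\eta k}.$$
The domain $\mathcal D(\varrho/2)$ is exactly the one required at step $k+1$. The map (8) changes by $O(k2^{k(1-s)})$. The sum of these changes over $k\ge k_0$ tends to $0$ as $k_0\to\infty$, so the induction closes for small $\tau$. ∎

**Proposition 6.2.** *Suppose that $c_k\in\mathcal C_M$, $(k,\tau)$ is tame, $\tau\ge\lambda^{-1/2}$ and $\tau4^k\le\lambda^{1-\delta}$.*

(a) *Let $G=g(D/\lambda)$, with $g\in C_c^\infty(\mathbb R^d\setminus0)$ real. The kernel $\mathcal K$ of $GU_k(t)G$ is negligible for $|t|\le\tau$, $|x-y|\ge C\tau$, and*
$$\int_{\tau/2\le|t|\le\tau}|\mathcal K(t,x,y)|\,dt\lesssim(\lambda/\tau)^{(d-1)/2}.$$

(b) *Let $\chi^t$ be the flow of $c_k(x)|\xi|$, and let $|t|\le\tau$. For either frame of Section 2, at frequencies comparable to $\lambda$ and with constants depending on $\tau$,*
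$$|\langle U_k(t)\varphi_{\mu'},\varphi_\mu\rangle|\le C_N\,\rho(z_\mu,\chi^tz_{\mu'})^{-N}\quad\text{for all }N, \tag{9}$$
$$\chi^tQ(z;r,r')\subset Q(\chi^tz;Cr,Cr')\quad\text{if }|t|\le r'/r. \tag{10}$$

*Proof.* Rescale $x$ and $t$ by $\tau$. The medium becomes $a$ and the frequency becomes $L=\tau\lambda$, with $m^2\le L^{1-\delta}$. Let $\mathcal S$ be the class of functions of $(t,x,\xi/L)$ whose derivatives of order $j$ are $O(m^j)$, for all $j\ge0$.

*The parametrix.* By Cauchy's estimates and Hamilton's equations, the first derivatives of the flow belong to $\mathcal S$. For fixed initial momentum $\xi$, the map from the initial position $y$ to the position $x$ at time $t$ has differential close to the identity. Let $y(t,x,\omega)$ be its inverse. Then $\phi=y\cdot\xi$ solves $\phi_t+a|\nabla_x\phi|=0$ and satisfies $\nabla_\xi\phi=y$. The second derivatives of $\phi/L$ belong to $\mathcal S$.

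We use the standard expansion [18, Ch. VIII]. If $\nabla\psi$ and $A$ are bounded with all derivatives, $|\nabla\psi|\gtrsim1$ and $e=\nabla\psi/|\nabla\psi|$, then
$$e^{-i\psi/h}|hD|(e^{i\psi/h}A)=|\nabla\psi|A-ih\big(e\cdot\nabla+\tfrac12\operatorname{div}e\big)A+\sum_{2\le j<N}h^jR_jA+O(h^N).$$
The $R_j$ are differential operators whose coefficients are smooth functions of $\nabla\psi$ and its derivatives. Apply this in the variable $mx$, with $h=m/L$. With $v=a\nabla\phi/|\nabla\phi|$, the operator $e^{-i\phi}(\partial_t+iH_a)e^{i\phi}$ becomes
$$\partial_t+v\cdot\nabla+\tfrac12\operatorname{div}v,$$
plus terms that map $\mathcal S$ into $(m^2/L)\mathcal S$, plus an arbitrarily small remainder. Integration along rays preserves $\mathcal S$, and $m^2/L\le L^{-\delta}$. For each $N$, finitely many iterations and Duhamel's formula thus give $A\in\mathcal S$ with
$$U_k(t)e_\xi=e^{i\phi}A+O_{L^2}(\lambda^{-N})$$
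for lattice frequencies $|\xi|\approx L$. By Poisson summation, sums over $\xi$ are periodizations of integrals.

Let $q$ be a cutoff adapted to a sector of aperture $L^{-1/2}$ about $\omega$, and write $\xi=L\zeta_1\omega+L^{1/2}\zeta'$. By homogeneity and Taylor's formula, $\phi(t,x,\xi)-y(t,x,\omega)\cdot\xi$ is bounded on the sector. Its derivatives cost $O(1)$ in $\zeta$ and $O(m)$ in $x$. Integration by parts in $\zeta$ shows that $I=\int e^{i(\phi-y_0\cdot\xi)}Aq\,d\xi$ satisfies
$$|I|\lesssim L^{(d+1)/2}\big(1+L|\phi(t,x,\omega)-y_0\cdot\omega|+L|y(t,x,\omega)-y_0|^2\big)^{-N}. \tag{11}$$

*Proof of* (a). Sum (11) over the sectors. The decay for large $|x-y_0|$ is immediate. On $[\frac12,1]\times S^{d-1}$, the map $(t,\omega)\mapsto y(t,x,\omega)$ is $C^1$-close to $x-ta(x)\omega$, hence bi-Lipschitz. Therefore
$$\sum_\omega\sup_t\,(1+L|y(t,x,\omega)-y_0|^2)^{-d}\lesssim1.$$
Since $|\phi_t(t,x,\omega)|\gtrsim1$, integration in $t$ gains $1/L$. The total is $O(L^{(d-1)/2})$, and undoing the scaling gives (a). Negative times are treated in the same way.

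*Proof of* (9) *for atoms.* Rescale $x$ about $x_\mu$ by $L^{-1/2}$ and $\xi$ about $\xi_{\mu'}$ by $L^{1/2}$. All derivatives of the phase of order at least two are then bounded. The entry is thus the Fourier transform of a uniformly Schwartz function, evaluated at a point of size
$$L^{1/2}|\nabla_\xi\phi(t,x_\mu,\xi_{\mu'})-x_{\mu'}|+L^{-1/2}|\nabla_x\phi(t,x_\mu,\xi_{\mu'})-\xi_\mu|.$$
One plus this quantity is comparable to $\rho(z_\mu,\chi^tz_{\mu'})$.

*Proof of* (9) *for curvelets.* Let $x_1$ and $\omega_1$ be the position and direction of $\chi^tz_{\mu'}$. The weight in (11) is comparable to $1+L|\omega_1\cdot(x-x_1)|+L|x-x_1|^2$. If $e\perp\omega_1$ is a unit vector, then $e\cdot\nabla_x\phi(t,x,\omega)=O(|x-x_1|)$. So each derivative $e\cdot\nabla$ costs only $L^{1/2}$ in (11).

Let $\vartheta$ be the angle between $\omega_1$ and $\omega_\mu$. If $CL^{-1/2}\le\vartheta\le\pi/2$, choose $e$ with $|e\cdot\omega_\mu|=\sin\vartheta$. Then $(e\cdot\nabla)^{-N}\varphi_\mu$ is $(L\vartheta)^{-N}$ times a function of curvelet type, and integration by parts gains $(L^{1/2}\vartheta)^{-N}$. The product of the two spatial weights gives the remaining decay in (9). If $\vartheta>\pi/2$, the phase is nonstationary in $x$ and the entry is negligible.

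*Proof of* (10). Normalize momenta by $\lambda$; for curvelets take them of unit length. Join $z$ to a point of the box by a path of speed $O(r'\lambda^{-1/2})$ in $x$ and $O(r\lambda^{-1/2})$ in $\xi$. The flow is Lipschitz, and so is the velocity $c_k(x)\omega$. For $|t|\le r'/r$, the image path therefore satisfies the same two bounds. This settles the case of atoms.

For curvelets, $\int\xi\cdot dx$ along the path is preserved by the homogeneous flow. On either path it differs by $O(rr'/\lambda)$ from the scalar product of the initial momentum with the displacement. This gives the last condition in the box. ∎

## 7. Compression

We prove the inequalities "$\ge$" in Theorem 3.1. Let $0<\kappa<s-3/2$ and $\delta\ll\kappa$. Put $d_*=d$ for atoms and $d_*=d+1$ for curvelets, and set
$$\sigma=(2s-1-\kappa)/d_*.$$
By Section 3 it suffices to treat $|t|\le\tau_0$, where $\tau_0$ comes from Proposition 6.1 with $\beta=0$.

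**Decomposition.** For dyadic $\lambda$, let $k$ be the largest integer with $4^k\le\lambda^{1-\delta}$. Take $2^K\approx\lambda$, large enough for Lemma 5.1(b) to apply to the elements of frequency $\lambda$. Choose
$$2^k=\nu_1<\dots<\nu_l=\lambda^{1-\delta}<\nu_{l+1}=2^K,\qquad\nu_{j+1}/\nu_j\lesssim\lambda^\delta,$$
with $l$ depending only on $\delta$. Let $b_j$ contain the modes $\nu_j<|n|\le\nu_{j+1}$, and put $r_j=1+\nu_{j+1}\lambda^{-1/2}$.

By Borel–Cantelli, Proposition 5.5 with $\tau=1$ applies for all large $\lambda$. Since $r_j\lesssim\lambda^{1/2}$,
$$\varepsilon_j\lessapprox\lambda^{3/4-s/2}r_j^{-s-1/2}\lesssim\lambda^{-\kappa/2}r_j^{-d_*\sigma}. \tag{12}$$

We collect the following in a remainder matrix:

- the blocks joining incomparable frequencies, and finitely many low-frequency blocks;
- the differences $U-U_K$ and all negligible errors;
- the Born terms with $\alpha_l\ge2$, or with $|\alpha|$ above a large constant.

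By Lemma 5.1 and its adjoint, by (12), and because $\varepsilon_l^2\lessapprox\lambda^{1-2s}$, its block at frequencies $\lambda,\lambda'$ has norm $O(\max(\lambda,\lambda')^{-s+C\delta})$. There are $O(\lambda^d)$ indices of frequency at most $\lambda$. Keeping the blocks with $\lambda,\lambda'\lesssim B^{1/d}$ therefore compresses the remainder with exponent $s/d-O(\delta)$.

The terms $D_0=U_k$ satisfy (9), and so do their adjoints. In each of their rows and columns, the $n$-th largest entry is thus $O(n^{-N})$ for every $N$. Thresholding and Schur's test compress them with every exponent.

A bounded number of terms $D_\alpha$ remain for each $\lambda$. List the bands occurring in $\alpha$ in decreasing order, with multiplicity. Let $r$ and $r'$ be the values of $r_j$ for the first and second bands in the list, with $r'=1$ if $|\alpha|=1$.

**Lemma 7.1.** *Between frequencies comparable to $\lambda$, and up to a negligible error, the matrix of $D_\alpha(t)$ is $B_\alpha$-sparse with $B_\alpha\lessapprox(rr')^{d_*}$.*

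*Proof.* Since $D_\alpha(t)^*=D_\alpha(-t)$, it suffices to count the entries of one column. Let $z$ be its centre. All box parameters in this proof may be enlarged by $O(\lambda^\delta)$.

The term $D_\alpha$ is a finite sum of time-ordered integrals of products of operators $U_k$ and $V_j$. By Lemma 5.1(a), the $U_k$ keep frequencies comparable to $\lambda$. So do the $V_j$ with $j<l$.

An entry of $V_j$ between such frequencies is negligible unless the two packets overlap in space and their spectra lie within $\nu_{j+1}$ of each other. In that case $z_\mu\in Q(z_{\mu'};r_j,1)$. By (2), (9) and (10), a Born term using only bands with $j<l$ and $r_j\le r'$ therefore sends $z$ into $Q(\chi^tz;r',r')$. If the top band is repeated, then $r=r'$, and this gives $\lessapprox r^{2d}$ entries as required.

Otherwise let $j$ be the top band. The entry is a finite sum of terms
$$-i\int_0^t\big\langle V_jD_{\alpha'}(t')\varphi_{\mu'},\,D_{\alpha''}(t'-t)\varphi_\mu\big\rangle\,dt', \tag{13}$$
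where $\alpha'$ and $\alpha''$ use only lower bands. The integrand is negligible unless $\chi^{t'-t}z_\mu\in Q(\chi^{t'}z;r,r')$.

Choose $O(r/r')$ times $t_a$, with spacing at most $r'/r$. By (10), the entry is negligible unless
$$z_\mu\in\bigcup_a\chi^{t-t_a}Q(\chi^{t_a}z;r,r'). \tag{14}$$
The flow preserves volume, so this set contains $\lessapprox(r/r')(rr')^d$ centres. This proves the lemma for curvelets.

For atoms we also use the energy $E_\mu=c_k(x_\mu)|\xi_\mu|$. Let $H'=H_k+\sum z_iV_i$, where $|z_i|\le1$ and the sum is over the lower bands of $\alpha$. Near frequency $\xi_\mu$, this is $H_b$ for a uniformly Lipschitz function $b$. Its spectrum lies in $|n|\le r'\lambda^{1/2}$, and $|b-c_k|\lesssim\lambda^{-1/2}$.

Consider functions with spectrum in $B(\xi_\mu,Cr'\lambda^{1/2})$ that are negligible outside $B(x_\mu,C\lambda^{\delta-1/2})$. The operator $H'-E_\mu$ preserves this class, with a larger $C$, and multiplies norms by $O(r'\lambda^{1/2+\delta})$. Hence
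$$\|(H'-E_\mu)^N\varphi_\mu\|\lesssim(r'\lambda^{1/2+\delta})^N.$$
Proposition 5.5 and Cauchy's formula in the $z_i$ give the same bound for $\partial_t^N\big(e^{itE_\mu}D_{\alpha''}(t)\varphi_\mu\big)$, and likewise for $\mu'$.

Insert in (13) a smooth cutoff, varying on the scale $\lambda^{-1/2}$, that removes neighbourhoods of this size of the two endpoints. By integration by parts, the interior part is negligible unless
$$|E_\mu-E_{\mu'}|\le r'\lambda^{1/2+2\delta}.$$
The flow preserves energy. This condition therefore leaves a volume $\lessapprox(r'/r)(rr')^d$ in each box of (14), and so $\lessapprox(rr')^d$ centres in all. The endpoint parts have length $O(r'/r)$, so they involve only $O(1)$ boxes. ∎

**Conclusion.** By (12) and Lemma 7.1, $\|D_\alpha\|\lesssim B_\alpha^{-\sigma}$ when $\delta\ll\kappa$. Keep the terms with $B_\alpha\le B$. Each row and column meets a bounded number of terms, so the resulting matrix is $O(B)$-sparse. The frequency blocks have bounded overlap, so the discarded part has norm $O(B^{-\sigma})$. Letting $\delta$ and $\kappa$ tend to $0$ gives
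$$\sigma(\Phi,c)\ge\min\{s/d,\ (2s-1)/d_*\}.$$
For atoms the minimum is $s/d$.

## 8. Lower bounds on the error

### 8.1. Two lemmas

**Lemma 8.1.** *Let $X=\sum g_ax_a$ be a finite Gaussian series in $L^2$, with*
$$\mathbb E\|X\|^2=v^2\ge\lambda^{-C},\qquad\mathbb E|\langle X,f\rangle|^2\le v^2\|f\|^2/R\quad\text{for all }f.$$
*Let $Y$ be independent of $X$. Let $\pi$ be a nonrandom contraction of rank at most $\lambda^C$, and let $1\le B\le\min(\lambda^C,R/\log^2\lambda)$. With probability $1-o(1)$,*
$$\Big\|Y+X-\pi\sum a_\mu\varphi_\mu\Big\|\ge v/2$$
*for every sequence $a$ with at most $B$ nonzero terms and $\|a\|_2\le\lambda$.*

*Proof.* We have $\sum\|\pi\varphi_\mu\|^2\lesssim\lambda^C$. For large $C'$, the indices with $\|\pi\varphi_\mu\|\le\lambda^{-C'}$ contribute $o(v)$ to the sum, and only $\lambda^{C''}$ other indices exist.

Condition on $Y$, and consider the span of $Y$ and $B$ of the remaining vectors $\pi\varphi_\mu$. The distance from $X$ to this span has second moment at least $v^2(1-(B+1)/R)$. It is a $v/\sqrt R$-Lipschitz function of the $g_a$. By Gaussian concentration it exceeds $2v/3$, outside an event of probability $O(e^{-R/C})$. There are at most $\lambda^{C''B}$ such spans. ∎

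We use the lemma as follows. Suppose $E_B(U(t))\le CB^{-\sigma}$, and let $\varphi$ be a frame element. Then $U(t)\varphi$ is within $O(B^{-\sigma})$ of a $B$-term sum whose coefficients are bounded in $\ell_2$. If $\|\pi U(t)\varphi-Y-X\|\le v/4$, it follows that
$$v\lesssim B^{-\sigma}. \tag{15}$$

**Lemma 8.2.** *Let $\theta=\lambda^{-\delta}$, $|\xi_0|\approx\lambda$ and $\omega=\xi_0/|\xi_0|$. Let $h$ have spectrum in $B(\xi_0,\theta|\xi_0|)$. Suppose that $c_k\in\mathcal C_M$, $2^k\le\nu\le\theta^2\lambda$ and $\lambda^\delta/\nu\le t\le\theta^2$. Let $b$ be the part of (1) with $\nu<|n|\le2\nu$ and $|n\cdot\omega|\le\nu/2$, and put*
$$X=-i\int_0^tU_k(t-r)\,\Pi H_b\Pi\,U_k(r)h\,dr. \tag{16}$$
*Then, conditionally on $c_k$, $\ \mathbb E\|X\|^2\gtrsim\lambda^2\nu^{-2s-1}t\,\|h\|^2$.*

*Proof.* Take nested frequency cutoffs $q_1,q_2,\dots$, equal to $1$ on the spectrum of $h$, with gaps comparable to $\theta\lambda$. Since $2^k\ll\theta\lambda$, we have $[H_k,q_{j+1}(D)]q_j(D)=0$. By (6) and Duhamel's formula, $\sup_{|r|\le t}\|(1-q_j(D))U_k(r)h\|$ gains a factor $O(t/\theta)=O(\theta)$ at each step. The same argument applies to the second propagator in (16).

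Up to negligible errors, all spectra in (16) therefore stay in $B(\xi_0,3\theta|\xi_0|)$. There $U_k$ may be replaced by the group $S$ of Lemma 5.2, and
$$H_b=|\xi_0|\,b+\tfrac12(Ab+bA),\qquad A=(|D|-|\xi_0|)\tilde q(D).$$
The kernel of $A$ has $L^1$ norm $O(\theta\lambda)$. By (5), the terms containing $A$ have second moment $o(\lambda^2\nu^{-2s-1}t\|h\|^2)$.

Let $w\le1$ be the square of a smooth, real, even function supported in $\{1<|\eta|<2,\ |\eta\cdot\omega|<1/2\}$, with $\int_{\omega^\perp}w>0$. Put $u(r)=S(r)h$. It remains to prove
$$\int_0^t\!\!\int_0^t\langle\Gamma(r-r')u(r'),u(r)\rangle\,dr'dr\gtrsim\nu^{d-1}t\|h\|^2,\qquad\Gamma(r)=\sum_nw(n/\nu)\,e_{-n}S(r)e_n. \tag{17}$$

Let $\vartheta=\sum w^{1/2}(n/\nu)e_n$, using the smooth square root. Then $\Gamma(r)$ is the average over $y$ of $\bar\vartheta(\cdot-y)S(r)\vartheta(\cdot-y)$. Lemma 5.2 gives
$$\|\Gamma(r)\|\lesssim\nu^d(1+\nu|r|)^{-2}.$$

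Fix a large constant $A_0$. We have $e_{-n}H^\flat e_n=H^\flat+c_k\,n\cdot\omega+O(\theta\nu)$ and $[H^\flat,c_k]=O(1)$. So for $|r|\le A_0/\nu$,
$$e_{-n}S(r)e_n=e^{-irc_kn\cdot\omega}S(r)+o(1),\qquad\Gamma(r)=\nu^d\,\hat w(\nu rc_k\omega)S(r)+o(\nu^d).$$
Since $\nu t\to\infty$, the left side of (17) equals
$$\nu^{d-1}\int_{\mathbb R}\hat w(r\omega)\,dr\int_0^t\langle c_k^{-1}u,u\rangle\,dr+O\big((A_0^{-1}+o(1))\,\nu^{d-1}t\|h\|^2\big).$$
The first integral is $2\pi\int_{\omega^\perp}w>0$. Taking $A_0$ large proves (17). ∎

In the three proofs below we assume that $\sup_{|t|\le1}E_B(U(t))\le CB^{-\sigma}$ for all $B$, on an event $\mathcal G\subset\Omega_M$ of positive probability. We then bound $\sigma$.

### 8.2. Proof of Theorem 3.2(i)

Fix a nonzero frame element $\varphi$. Put $\lambda=2^k$, $t=\lambda^{-1-2\delta}$, $\Lambda=\lambda^{1+\delta}$ and $\pi=P_{[0,4\lambda]}$. Duhamel's formula reads
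$$\pi\big(U(t)-U_k(t)\big)\varphi=-i\int_0^t\pi U_k(t-r)H_{c-c_k}U(r)\varphi\,dr.$$
For $|r|\le t$, (3) and its adjoint give
$$\|\pi H_{c-c_k}\|\lesssim k\lambda^{1-s},\qquad\|\pi(U_k(r)-1)H_{c-c_k}\|\lesssim k\lambda^{2-s}t,\qquad\|\pi H_{c-c_k}P_{(\Lambda,\infty)}\|\lesssim k\Lambda^{1-s}.$$
The last bound holds because only modes of $c$ above $\Lambda/2$ contribute. Also $\|P_{[0,\Lambda]}(U(r)-1)\|\lesssim t\Lambda$. Hence
$$\pi U(t)\varphi=Y-it\,\pi H_b\varphi+o(t\lambda^{1-s}),\qquad b=c_{k+1}-c_k,$$
with $Y$ independent of $b$.

Choose a trigonometric polynomial $\varphi_0$ with $\|\varphi-\varphi_0\|\le\eta\|\varphi\|$, and put $X=-it\,\pi H_b\varphi_0$. From $H_{e_n}=\frac12e_n(|D|+|D+n|)$ we get $v\approx t\lambda^{1-s}\|\varphi\|$ and $R\ge\lambda^d/C(\varphi_0)$ in Lemma 8.1.

The contribution of $\varphi-\varphi_0$ has second moment $O(\eta^2v^2)$. It is thus at most $v/8$ outside an event of probability $O(\eta^2)$. Choose $\eta$ so that this probability is less than $\mathbb P(\mathcal G)/2$. Then (15), with $B=\lfloor\lambda^d/k^3\rfloor$, gives $\lambda^{-s-2\delta}\lesssim B^{-\sigma}$. Letting $k\to\infty$ and $\delta\to0$ yields $\sigma\le s/d$. ∎

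This argument needs only one nonzero element, so it also applies to the frames of Theorem 3.1.

### 8.3. Proof of Theorem 3.2(ii)

Put $\beta=1-2s/3\in(0,1/3)$ and $\kappa=\beta/100$. Take $\delta\ll\kappa$ and $\theta=\lambda^{-\delta}$.

The frame elements tend weakly to zero, and their norms are bounded below. So for arbitrarily large dyadic $\lambda$, some element $\varphi$ has $\|P_{[\lambda,2\lambda]}\varphi\|\ge1/\log\lambda$. There is then a smooth cutoff $\pi$ to a ball $B(\xi_0,\theta|\xi_0|)$, with $|\xi_0|\approx\lambda$, such that $h=\pi\varphi$ satisfies $\lambda^{-d\delta}\le\|h\|\lesssim1$.

Choose $\nu=2^k$ and $t$ with
$$\nu^{2-5\beta/4}\approx\lambda^{1+10\delta},\qquad t=\nu^{-\beta/2}.$$
Then $\lambda^{1/2}\le\nu\le\lambda^{2/3}$ and $\lambda\nu^{-s-1/2}t^{1/2}\approx\lambda^{-10\delta}$. Let $X$ be given by (16). By Lemma 8.2, $v\gtrsim\lambda^{-10\delta}\|h\|$.

**Reduction to $X$.** The commutator bound in (6) holds for $c$ itself, so $\pi U(t)\varphi=U(t)h+O(t/\theta)$. Apply Lemma 5.1(b). Then apply Proposition 5.5 with $\tau=t$ and two bands, namely $b$ and all other modes in $(\nu,2^K]$. The terms with $|\alpha|\ge2$ contribute $O(\lambda^{-16\delta}\|h\|)$. Outside an event of probability $o(1)$ we obtain
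$$\pi U(t)\varphi=Y+X+o(v),$$
where $Y$ is independent of $X$ conditionally on $c_k$.

We shall show that $R\gtrapprox\lambda^\kappa$, except for $c_k$ in a set of probability $o(1)$. Then (15) with $B=\lfloor\lambda^{\kappa/2}\rfloor$ gives $\sigma\kappa\le C\delta$. Since $\delta$ is arbitrary, $\sigma=0$.

**The wave is not confined to thin channels.** Let $G=g(D/\lambda)$, with $g=1$ on a large annulus. By Lemma 5.1(a), $u(r)=GU_k(r)h$ differs negligibly from $U_k(r)h$. Put
$$e(x)=\int_0^t|u(r,x)|^2dr,\qquad E=\{e>\nu^{d-1}\lambda^{-\kappa}\}.$$
We claim that
$$\int_Ee\lesssim t\lambda^{-\kappa}. \tag{18}$$

Let $\tau$ be the largest dyadic number below $\nu^{-9\beta/8}$, so that $\lambda/(\tau\nu^2)\lesssim\nu^{-\beta/8}$. Let $k'<k$ be the largest integer with $\tau4^{k'}\le\lambda^{1-\delta}$. Outside an event of probability $o(1)$, two facts hold.

First, by Proposition 6.1 with exponent $9\beta/8$, the pair $(k',\tau'')$ is tame for every dyadic $\tau''\le\tau$. Second, by Proposition 5.5, on frequencies $O(\lambda)$ and for $|r|\le\tau$,
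$$\|U_k(r)-U_{k'}(r)\|\lessapprox\lambda2^{-k'(s+1/2)}\tau^{1/2}\lessapprox(\tau2^{\beta k'})^{3/2}\le\nu^{-3\beta/16}. \tag{19}$$

By (4) and Chebyshev's inequality,
$$|E\cap B(x,C\tau)|\lesssim\tau\nu^{1-d}\lambda^\kappa\log^2\lambda.$$
Let $T$ map $f$ to $1_EGU_{k'}(r)f\in L^2([0,\tau]\times\mathbb T^d)$, and take a dyadic $\tau'\approx\tau\lambda^{-\kappa}$. In $TT^*$, time differences below $\tau'$ contribute $O(\tau')$ by unitarity. For the others use Proposition 6.2(a) on dyadic ranges, together with Schur's test. This gives
$$\|T\|^2\lesssim\tau'+\tau\lambda^\kappa\log^2\lambda\,\Big(\frac\lambda{\tau'\nu^2}\Big)^{(d-1)/2}\lesssim\tau\lambda^{-\kappa},$$
because $\kappa(d+3)/2<\beta(d-1)/32$. Cover $[0,t]$ by $O(t/\tau)$ intervals of length $\tau$, and use (19) on each. This proves (18).

**The covariance of $X$.** Let $\|f\|=1$. Up to a negligible error, $\langle X,f\rangle$ is a sum of two terms of the form
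$$O(\lambda^{1+\delta})\int bF\,dx,\qquad F=\int_0^tAu(r)\ \overline{A'U_k(r-t)f}\,dr,$$
with $A$ and $A'$ as in Lemma 5.3. With $\vartheta$ as in the proof of that lemma, $\mathbb E|\int bF|^2\lesssim\nu^{-2s-d}\|\vartheta*F\|^2$. By Cauchy–Schwarz,
$$|\vartheta*F|^2\le\Big(|\vartheta|*\int_0^t|Au|^2dr\Big)\Big(|\vartheta|*\int_0^t|A'U_k(r-t)f|^2dr\Big).$$
The second factor has integral $O(t)$, and by (4) its supremum is $O(\nu^{d-1}\log^2\lambda)$. The first is at most the convolution of $e$ with a kernel of bounded mass. Splitting $e$ into its parts on and off $E$, and using (18), we get
$$\|\vartheta*F\|^2\lesssim\nu^{d-1}t\lambda^{-\kappa}\log^2\lambda .$$
Hence $\mathbb E|\langle X,f\rangle|^2\lessapprox\lambda^{-\kappa}v^2$, as required. ∎

### 8.4. Curvelets in the plane

For $d\ge3$ and $s>3/2$ we have $(2s-1)/(d+1)>s/d$. To finish the proof of Theorem 3.1, it remains to show that $\sigma\le(2s-1)/3$ for curvelets when $d=2$ and $s>3/2$.

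After shrinking $\mathcal G$ we may fix $\tau_0$. Choose $k$ and $K$ as in Section 7, and put
$$\theta=\lambda^{-\delta},\qquad\nu=\theta^2\lambda,\qquad t=\theta^3.$$
The trace of $P_{[\lambda,2\lambda]}$ is comparable to $\lambda^2$, and only $O(\lambda^2)$ curvelets contribute to it. So one of them has norm $\gtrsim1$. Cut it off smoothly to a frequency ball on its axis, obtaining $h$ as in Lemma 8.2 with $\|h\|\gtrapprox1$. Up to a negligible error, $h$ is a combination of $\lessapprox1$ neighbouring curvelets with bounded coefficients. Let $X$ be given by (16).

**The norm of $X$.** Lemma 8.2 gives $v\gtrapprox\lambda^{1/2-s}$. Diagonalizing the covariance shows that $\mathbb E\exp(-\|X\|^2/2\theta^2v^2)\le\theta$. So with probability $1-o(1)$,
$$\|X\|\ge\theta v\gtrapprox\lambda^{1/2-s}. \tag{20}$$

**The coefficients of $X$.** By linearity we may replace $h$ by one of its curvelets $\varphi_{\mu'}$. Put $u_1=U_k(r)\varphi_{\mu'}$ and $u_2=U_k(r-t)\varphi_\mu$. By (9), the functions $u_i$ and $\lambda^{-1}|D|u_i$ are $O(\lambda^{3/4})$. They are negligible outside rectangles with sides $\lessapprox\lambda^{-1}$ and $\lessapprox\lambda^{-1/2}$, which travel along two rays.

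The modes of $b$ are transverse to the first ray. So $\langle H_bu_1,u_2\rangle$ is negligible unless the rectangles meet and the sine of the angle between their directions is $\gtrsim\theta^2$. Let $J$ be the set of such times. We use three geometric facts.

- Directions change by only $O(t)\ll\theta^2$. The rays thus separate at speed $\gtrsim\theta^2$, and $|J|\lessapprox\lambda^{-1/2}$.
- At times in $J$, the intersection of the rectangles has area $\lessapprox\lambda^{-2}$.
- A given point stays in the first rectangle for a time $\lessapprox\lambda^{-1}$.

Consequently $F=\int_J(|D|u_1\,\bar u_2+u_1\overline{|D|u_2})\,dr$ satisfies $\|F\|_1\lessapprox1$ and $\|F\|_\infty\lessapprox\lambda^{3/2}$. Therefore
$$\mathbb E|\langle X,\varphi_\mu\rangle|^2\lessapprox\nu^{-2s-2}\lambda^{3/2}\lessapprox\lambda^{-2s-1/2}.$$
Outside a set of $O(\lambda^2)$ indices, the coefficients are negligible in $\ell_2$. So with probability $1-o(1)$,
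$$\sup_\mu|\langle X,\varphi_\mu\rangle|\lessapprox\lambda^{-s-1/4}. \tag{21}$$

**Comparison of two media.** Let $c'=c-2b$, which has the same law as $c$, and let $U'$ be its propagator. The event $\mathcal G$ can be approximated by events depending on finitely many modes. Hence the probability that both $c$ and $c'$ belong to $\mathcal G$ tends to $\mathbb P(\mathcal G)>0$.

Apply Lemma 5.1(b) and Proposition 5.5, with $b$ as one band and the other modes in $(2^k,2^K]$ as the other. The two parameters $\varepsilon_j$ are $\lessapprox\lambda^{1/2-s}$ and $\lessapprox\lambda^{3/4-s/2}$. Terms that are even in $b$ cancel, so
$$(U(t)-U'(t))h=2X+O(\lambda^{1/2-s-\eta}),$$
with $\eta>0$ independent of the small number $\delta$.

The coefficients of the left side are within $\lessapprox B^{-\sigma}$ of a sequence with $\lessapprox B$ nonzero terms. Take $B=\lfloor\lambda^{3/2-C'\delta}\rfloor$, with $C'$ large. By (20) and (21), removing that many coefficients from $X$ leaves at least half of its norm. Thus $\lambda^{1/2-s}\lessapprox B^{-\sigma}$. Letting $\lambda\to\infty$ and $\delta\to0$ gives $\sigma\le(2s-1)/3$. ∎

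## 9. Discussion

Estimate (9) is the almost-permutation property of [4,5], adapted to media that depend on the frequency. Smoothing the medium near frequency $\lambda^{1/2}$ is Smith's device [16]. His theory and its developments [1,13] require $C^{1,1}$ coefficients. Below that regularity there are counterexamples to the classical dispersive estimates [17], and positive results for coefficients with special structure [12]. Wave atoms are due to Demanet and Ying [10] and descend from the packets of Córdoba and Fefferman [9]. We know of no earlier determination of the best finite compression exponent over all frames for these propagators.

Several tools come from other subjects. Square-root cancellation in random scattering appears in the work of Schlag, Shubin and Wolff [15]. Controlling Born terms by matrix concentration follows Black, Drogin and Hernández; see [2] and the companion work cited there. Lemma 5.4 is a holomorphic form of the nonlinear Young averaging of Catellier and Gubinelli [7]. Colombo, Hess-Childs and Rowan [8] use such averaging to show that cancellation at small scales regularizes the flows of random Hölder vector fields. Proposition 6.1 is a Hamiltonian relative of that result. Inequality (4) is a Kato-type local energy estimate, and the counting in Lemma 8.1 is in the spirit of Donoho's lower bounds for dictionaries [11].

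Our results concern the scalar half-wave group and the Gaussian media (1). We have not treated $s=3/2$, $s\le1$, or the coupling between the two branches of the second-order wave equation. We have also not bounded the cost of computing the retained entries. The proof does locate them: at comparable frequencies they lie near rays that are broken at most once.

## References

[1] F. Andersson, M. de Hoop, H. Smith, G. Uhlmann, A multi-scale approach to hyperbolic evolution equations with limited smoothness, Comm. Partial Differential Equations 33 (2008).

[2] A. Black, R. Drogin, F. Hernández, Self-consistent equations and quantum diffusion for the Anderson model, arXiv:2506.06468.

[3] A.-P. Calderón, Commutators of singular integral operators, Proc. Natl. Acad. Sci. USA 53 (1965).

[4] E. Candès, L. Demanet, Curvelets and Fourier integral operators, C. R. Acad. Sci. Paris, Ser. I 336 (2003) 395–398.

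[5] E. Candès, L. Demanet, The curvelet representation of wave propagators is optimally sparse, Comm. Pure Appl. Math. 58 (2005).

[6] E. Candès, L. Demanet, D. Donoho, L. Ying, Fast discrete curvelet transforms, Multiscale Model. Simul. 5 (2006).

[7] R. Catellier, M. Gubinelli, Averaging along irregular curves and regularisation of ODEs, Stochastic Process. Appl. 126 (2016).

[8] M. Colombo, E. Hess-Childs, K. Rowan, Effective Lagrangian regularity and the uniqueness threshold for random Hölder velocity fields, arXiv:2608.05931.

[9] A. Córdoba, C. Fefferman, Wave packets and Fourier integral operators, Comm. Partial Differential Equations 3 (1978).

[10] L. Demanet, L. Ying, Wave atoms and sparsity of oscillatory patterns, Appl. Comput. Harmon. Anal. 23 (2007); Wave atoms and time upscaling of wave equations, Numer. Math. 113 (2009).

[11] D. Donoho, Sparse components of images and optimal atomic decompositions, Constr. Approx. 17 (2001).

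[12] D. Frey, P. Portal, $L^p$ estimates for wave equations with specific $C^{0,1}$ coefficients, arXiv:2010.08326.

[13] A. Hassell, J. Rozendaal, $L^p$ and $\mathcal H^p_{FIO}$ regularity for wave equations with rough coefficients, arXiv:2010.13761.

[14] G. Pisier, Introduction to Operator Space Theory, Cambridge University Press, 2003.

[15] W. Schlag, C. Shubin, T. Wolff, Frequency concentration and location lengths for the Anderson model at small disorders, J. Anal. Math. 88 (2002).

[16] H. Smith, A parametrix construction for wave equations with $C^{1,1}$ coefficients, Ann. Inst. Fourier 48 (1998) 797–835.

[17] H. Smith, C. Sogge, On Strichartz and eigenfunction estimates for low regularity metrics, Math. Res. Lett. 1 (1994).

[18] M. Taylor, Pseudodifferential Operators, Princeton University Press, 1981.
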